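\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\texttt{L1-SPLIT}}

\title{Covariance-Adaptive Semi-Bandits with More Items than Rounds:\\ Optimal Regret and the Critical Radius $P^3/T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic combinatorial semi-bandits with $P$ actions built from $d$ base items, where $d$ may be far larger than the horizon $T$ and the covariance matrix $\Sigma$ is unknown. We give an algorithm whose regret depends on the number of items only through $\log d$, and we prove that it is locally minimax optimal, up to poly-logs, for every action set and every $\Sigma$. Its gap-free rate has a closed form. It is never worse than the rate of \texttt{OLS-UCB-C} or that of variance-adaptive bandit algorithms, whatever the signs of the correlations, and its burn-in is that of a $P$-armed bandit. On some subfamily of the actions, a player who is told the covariance incurs the same rate, for a covariance within coefficient-wise distance $P^3/T$ of $\Sigma$. For large $T$ this distance is far below the estimation error $T^{-1/2}$ of a single coefficient. We show that it is critical: no algorithm can improve the exponent of $T$ or of $P$, and a power of $\log d$ is unavoidable.
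\end{abstract}

\section{Introduction}

When the options of a decision-maker share components, observing the components of one option teaches something about the others. Combinatorial semi-bandits model this situation. Their theory was developed mainly for exponentially many actions made of a moderate number of items. The opposite situation is also common, for instance when a few dozen pricing policies each act on millions of products.

\citet{zhou} drew attention to this regime. They observed that for $P<d$ the classical semi-bandit guarantee is worse than the one obtained by discarding the item-level feedback. They repaired the comparison for nonnegative covariances, in the limit $T\to\infty$. This leaves two questions. How much is the feedback worth, for a given action set and covariance? And can that value be collected when there are too many items for the covariance matrix to be learned? We answer both, at finite horizons.

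\paragraph{Problem formulation.}
There are $d$ items and a set $\cA\subseteq\{0,1\}^d$ of $P\ge2$ actions, which we identify with subsets of $[d]$. In round $t\in[T]$ the player picks $A_t\in\cA$, earns $\langle A_t,Y_t\rangle$, and sees $Y_{t,i}$ for $i\in A_t$.

\paragraph{Assumptions.}
The vectors $Y_t$ are i.i.d., with unknown mean $\mu$ and unknown covariance $\Sigma$. They satisfy $|Y_{t,i}|\le B_i$ for known $B_i>0$. The horizon $T\ge P$ is known. Fix an optimal action $a^*$, and let $\Delta_a=\langle a^*-a,\mu\rangle$, $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$ and $R_T=\sum_t\Delta_{A_t}$. We write $|\cdot|$ for the Euclidean norm and
\[
\|w\|=\sum_iB_i|w_i|,\qquad \|z\|_*=\max_i\frac{|z_i|}{B_i},\qquad b=\max_{a\in\cA}\|a\|,\qquad D=\max_{a,a'\in\cA}\|a-a'\|.
\]
Every gap is at most $D$, and $D\le 2b$. The notation $\tilde O$, $\tilde\Omega$ hides absolute constants and a fixed power of $L=\log(edT)$, and nothing else.

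\paragraph{Benchmarks.}
We compare with an \emph{informed player}, who is told a matrix $\Sigma+E$ that dominates the covariance. For $S\subseteq\cA$ and a radius $\rho\in[0,1]$, let
\[
R^*_T(S,\Sigma,\rho)=\sup_{\substack{E\succeq0\\ |E_{ij}|\le\rho B_iB_j}}\ \inf_{\text{policies on }S}\ \sup_{\substack{\|Y\|_*\le1\\ \mathrm{Cov}(Y)\preceq\Sigma+E}}\bE[R_T],
\qquad
\bar R^*_T(\cA,\Sigma,\rho)=\max_{S\subseteq\cA}R^*_T(S,\Sigma,\rho),
\]
where the regret on $S$ is measured against the best action of $S$. The first quantity is the local minimax regret at $\Sigma$. The second is its hereditary version. Both become harder to match as $\rho$ decreases. Every admissible $E$ satisfies $w^\top Ew\le\rho\|w\|^2$.

\subsection{Existing work and limitations}

\citet{kveton} gave tight bounds under worst-case dependence, and \citet{combes} showed that independence helps. \citet{degenne} used a known covariance proxy, and \citet{perrault} estimated the covariance online. The algorithm \texttt{OLS-UCB-C} of \citet{zhou} has the gap-free rate $(T\sum_i\max_{a\ni i}\sigma_{a,i}^2)^{1/2}$, where $\sigma^2_{a,i}=\sum_{j\in a}(\Sigma_{ij})_+$. \citet{kim} obtain this rate with few oracle calls.

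These last guarantees have three limitations. They ignore negative correlations. Their lower bound is proved for disjoint actions. Finally, they hide polynomial factors in $d$: the confidence radius of \texttt{OLS-UCB-C} is linear in $d$, and its lower-order terms carry $d^2$. In contrast, \texttt{UCB-V} \citep{audibert} has regret $\tilde O((T\sum_aa^\top\Sigma a)^{1/2}+Pb)$ for any $d$, but gains nothing from overlaps. \citet{ezer} give variance-dependent bounds for linear bandit feedback, with an additive $d^2$ for general finite action sets.

Several of our ingredients are known. The phased design, in which an action is priced at its estimated gap plus the current accuracy, is due to \citet{wagenmaker}, following \citet{lattimore}. Optimal linear unbiased estimation from overlapping groups of variables, with known covariance, is studied by \citet{schaden}. Control variates were used in bandits by \citet{verma} and selected with the Lasso by \citet{leluc}. The link between $\ell_1$ norms and coefficient-wise covariance errors appears in \citet{fan}. Lemma~\ref{lem:var} is an optimistic-rate inequality of the kind in \citet{srebro}, which we prove by Maurey's sampling argument as used by \citet{schapire}.

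\subsection{Contributions}

\paragraph{An algorithm for arbitrarily many items (Section~\ref{sec:alg}).}
\begin{itemize}[nosep,leftmargin=1cm]
\item \emph{A closed-form rate.} \ALG{} has regret $\tilde O(\sqrt{TV_{P/T}}+PD)$, where $V$ measures the largest family of actions that are pairwise hard to compare (Theorem~\ref{thm:rate}). It exploits both positive and negative correlations.
\item \emph{Optimality for every action set and covariance.} For all $\rho$ at once, it matches $R^*_T(\cA,\Sigma,\rho)$ at an additive cost $P^3D/\rho$. It matches $\bar R^*_T(\cA,\Sigma,P^3/T)$ at an additive cost $PD$ (Theorem~\ref{thm:opt}).
\end{itemize}

\paragraph{The limits of adaptivity (Section~\ref{sec:limits}).}
The radius $P^3/T$ is optimal in both exponents, the cost $1/\rho$ is optimal in $\rho$, and $\log d$ cannot be removed (Theorem~\ref{thm:limits}).

\begin{table}[ht]
\centering\small
\caption{Gap-free guarantees with unknown covariance. The fourth column gives the dependence on $d$ outside the leading term.}
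\begin{tabular}{lllll}
\toprule
Feedback & Algorithm & Leading term & Factors in $d$ & Lower bound\\
\midrule
Bandit & \texttt{UCB-V} & $(T\sum_aa^\top\Sigma a)^{1/2}$ & none & disjoint actions\\
Semi-bandit & \texttt{OLS-UCB-C} & $(T\sum_i\max_{a\ni i}\sigma_{a,i}^2)^{1/2}$ & polynomial & disjoint actions\\
Semi-bandit & \ALG & $(TV_{P/T})^{1/2}$ & poly-logarithmic & every $(\cA,\Sigma)$, Theorem~\ref{thm:opt}\\
\bottomrule
\end{tabular}
\end{table}

\section{Covariance-adaptive algorithm for many items: \ALG}\label{sec:alg}

The algorithm never forms an estimate of $\Sigma$. It learns directly how to weight the observed items in each comparison between two actions.

\subsection{Algorithm: \ALG}

\paragraph{Splittings.}
An \emph{allocation} is a vector $n\in[0,\infty)^\cA$. A \emph{splitting} of $x\in\bR^d$ is a family $(w_c)_{c\in\cA}$ such that $w_c$ is supported on $c$ and $\sum_cw_c=x$. We require $w_c=0$ when $n_c=0$, and omit such terms from sums. If $\bar Y_c$ averages $n_c$ plays of $c$, then $\sum_c\langle w_c,\bar Y_c\rangle$ is an unbiased estimate of $\langle x,\mu\rangle$. For penalties $\lambda=(\lambda_c)\ge0$, let
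\[
Q_\lambda(x,n)=\min_{\text{splittings of }x}\ \sum_c\frac{w_c^\top\Sigma w_c+\lambda_c\|w_c\|^2}{n_c},
\]
with $\min\emptyset=\infty$. A scalar $\lambda$ means equal penalties. We use the following immediate facts. The map $x\mapsto Q_\lambda(x,n)^{1/2}$ is symmetric and subadditive. The value $Q_\lambda(x,n)$ is nonincreasing and homogeneous of degree $-1$ in $n$, and nondecreasing in $\lambda$. Finally, $Q_{t\lambda}\le tQ_\lambda$ for $t\ge1$.

\paragraph{Variance estimation.}
From $2k$ plays of $c$ with outcomes $Y_1,\dots,Y_{2k}$, and for $w$ supported on $c$, put
\begin{equation}\label{eq:vhat}
\hat v_c(w)=\frac1{2k}\sum_{s=1}^k\langle w,Y_{2s}-Y_{2s-1}\rangle^2 .
\end{equation}

\paragraph{Action choice.}
A phase has an accuracy $\epsilon$, a leader $\hat a$ and prices $p_c$. It doubles a regret budget $r$ until it can afford to compare every action with the leader. Formally, it looks for an allocation $n$ and splittings $w^a$ of $a-\hat a$ such that
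\begin{equation}\label{eq:program}
\sum_cp_cn_c\le r,\qquad \sum_c\frac{\hat v_c(w_c^a)+\lambda_c\|w^a_c\|^2}{n_c}\le p_a^2\quad\text{for all }a\in\cA.
\end{equation}

\begin{algorithm}[ht]
\caption{\ALG}
\textbf{Input:} $T$, $B$. Let $K=C_0L^3$, with $C_0$ a large absolute constant.\\
Set $\epsilon=D$ and $\hat\Delta=0$, and pick any $\hat a$. Repeat the following phase until round $T$.
\begin{enumerate}[nosep]
\item Set $p_c=\epsilon+\hat\Delta_c$ for all $c$, and $r=PD$.
\item If $r>T\epsilon$, play $\hat a$ in all remaining rounds.
\item Set $\lambda_c=Pp_c/r$. Play each $c$ for $2\lceil K/\lambda_c\rceil$ rounds, and define $\hat v_c$ from these rounds by \eqref{eq:vhat}.
\item Solve \eqref{eq:program}. If it has no solution, double $r$ and return to step 2.
\item Play each $c$ for $N_c=\lceil K(n_c+1/\lambda_c)\rceil$ new rounds, with average $\bar Y_c$. Set $\hat h_a=\sum_c\langle w^a_c,\bar Y_c\rangle$.
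\item Choose $\hat a\in\arg\max_a\hat h_a$, set $\hat\Delta_a=\hat h_{\hat a}-\hat h_a$, and halve $\epsilon$.
\end{enumerate}
\end{algorithm}

\paragraph{Efficiency.}
Problem \eqref{eq:program} is a second-order cone program with $O(P^2d)$ variables. It is solved at most $\log_2^2T$ times.

\subsection{Regret upper bounds}

For a scalar $\lambda\ge0$, define
\[
V_\lambda=V_\lambda(\cA,\Sigma)=\max_{S\subseteq\cA,\ |S|\ge2}\ |S|\min_{a\ne a'\in S}Q_\lambda(a-a',\one_S).
\]
Here $Q_0(a-a',\one_S)$ is the variance of the best linear unbiased comparison of $a$ with $a'$ after one play of each action of $S$.

\begin{theorem}\label{thm:rate}
For every action set, reward distribution and $T\ge P$, {\normalfont\ALG} satisfies
\[
\bE[R_T]=\tilde O\Big(\sqrt{TV_{P/T}}+PD\Big).
\]
Moreover, with $\Lambda=\min\big\{\sum_aa^\top\Sigma a,\ \sum_i\max_{a\ni i}\sigma^2_{a,i}\big\}$,
\[
\bE[R_T]=\tilde O\big(\sqrt{T\Lambda}+Pb\big),\qquad\text{and}\qquad \bE[R_T]=\tilde O\big(\Lambda/\Delta_{\min}+Pb\big)\quad\text{if }\Delta_{\min}>0.
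\]
\end{theorem}

\begin{theorem}\label{thm:opt}
In the same setting, for all $\rho\in(0,1]$,
\begin{align}
\bE[R_T]&=\tilde O\big(R^*_T(\cA,\Sigma,\rho)+P^3D/\rho\big),\label{eq:optA}\\
\sqrt{TV_{\rho/P^2}}&=\tilde O\big(\bar R^*_T(\cA,\Sigma,\rho)+PD\big).\label{eq:optV}
\end{align}
In particular, if $T\ge P^3$,
\begin{equation}\label{eq:optB}
\bE[R_T]=\tilde O\big(\bar R^*_T(\cA,\Sigma,P^3/T)+PD\big).
\end{equation}
\end{theorem}

Both theorems are derived in Section~\ref{sec:regret}. The algorithm does not take $\rho$ as an input. In the other direction, Lemma~\ref{lem:known} gives $\bar R^*_T(\cA,\Sigma,\rho)=\tilde O(\sqrt{TV_\rho}+PD)$.

\paragraph{Improvement over \texttt{UCB-V} and \texttt{OLS-UCB-C}.}
Theorem~\ref{thm:rate} attains the smaller of their two gap-free rates, with no sign condition on $\Sigma$ and with the additive term of \texttt{UCB-V}. It can be much better than both. Take $B_i=1$ and actions $\{0,j\}$ for $j\in[P]$, with $Y_i=\mu_i+\xi$ for a common noise $\xi$ of constant variance. Both earlier rates are of order $\sqrt{PT}$. The splitting $e_j-e_{j'}=(e_j-e_0)-(e_{j'}-e_0)$ has zero variance, so $V_\lambda\le8\lambda P$ and \ALG{} has regret $\tilde O(P)$. This remains true if item $0$ is hidden among many irrelevant shared items.

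\paragraph{Beyond covariances.}
Any bounded function of the items in a set $I$ can be appended, as a new item of negligible range, to every action containing $I$. The penalty $\|w\|$ is unaffected by the rescaling of an item. Hence \ALG{} can also exploit a dictionary of nonlinear control variates, at a cost poly-logarithmic in its size.

\section{Limits of adaptivity: the critical radius}\label{sec:limits}

\begin{theorem}\label{thm:limits}
In each case below, for $T$ large enough, there are an action set with $D\le5$ and a family of reward distributions such that every policy has regret $\bE[R_T]\ge X$ on some member of the family, while the stated benchmark bound holds for the covariance $\Sigma$ of every member.
\begin{enumerate}[label=(\alph*),nosep]
\item $P=2$, $d\le T^2$, $X=\tilde\Omega(\sqrt T)$, and $\bar R^*_T(\cA,\Sigma,\rho)=\tilde O(1+T\sqrt\rho)$ for all $\rho$.
\item For any fixed $\nu\in(0,1)$: $T=P^7$, $d\le T$, $X=\tilde\Omega(\sqrt{PT})$, and $\bar R^*_T(\cA,\Sigma,P^{3-\nu}/T)=\tilde O(P^{-\nu/8}\sqrt{PT})$.
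\item $P=4$, $d\le T$, $X=\tilde\Omega(\sqrt T)$, and $R^*_T(\cA,\Sigma,\rho)=\tilde O(1+T^{2/3}\rho^{1/3})$ for all $\rho$.
\item $P=2$, $d=4^T+2$, $X=\Omega(\sqrt T)$, and $\bar R^*_T(\cA,\Sigma,\rho)=O\big((T^{1/4}+\sqrt{\rho T})\log^2T\big)$ for all $\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limits}.

\paragraph{Optimal radius.}
By (a), \eqref{eq:optB} fails for every policy at radius $T^{-1-\nu}$. In particular, no policy competes with exact knowledge of $\Sigma$. By (b), it fails at radius $P^{3-\nu}/T$. Informally, one factor $P$ arises because each action is played about $T/P$ times. The other two arise because there is one weight vector to learn for each pair formed by an action being evaluated and an action being observed.

\paragraph{Optimal additive cost.}
By (c), $1/\rho$ cannot be replaced by $\rho^{-\nu}$ in \eqref{eq:optA} for any $\nu<1$: take $\rho=T^{-s}$ with $1/2<s<1/(2\nu)$. Case (c) also shows that $\bar R^*_T$ cannot be replaced by $R^*_T$ in \eqref{eq:optB}. By (d), a power of $\log d$ is necessary.

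\section{Mean and variance estimation}

The weights are fitted on far fewer samples than there are items. The first lemma bounds the resulting overfit by a multiple of $1/k$, where coefficient-wise confidence intervals would give $1/\sqrt k$. Both lemmas are proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:var}
Let $\lambda\ge1/T$ and $k\ge K/\lambda$, and let $\hat v_c$ be given by \eqref{eq:vhat}.
\begin{enumerate}[label=(\roman*),nosep]
\item With probability at least $1-T^{-6}$, every $w$ supported on $c$ satisfies $w^\top\Sigma w\le43\,\hat v_c(w)+\lambda\|w\|^2$.
\item For each fixed such $w$, with probability at least $1-T^{-6}$, $\hat v_c(w)\le2w^\top\Sigma w+\lambda\|w\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mean}
Condition on a history that reaches step 5 and on which the event of Lemma~\ref{lem:var}(i) holds for every $\hat v_c$, with $\lambda=\lambda_c$. For each $a$, with probability at least $1-T^{-6}$, $|\hat h_a-\langle a-\hat a,\mu\rangle|\le p_a/16$.
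\end{lemma}

\section{Regret upper bounds}\label{sec:regret}

\subsection{Template bound}

For $\epsilon>0$ write $g_c=\epsilon+\Delta_c$, and consider the following conditions on an allocation $n$:
\begin{equation}\label{eq:ideal}
\sum_cn_cg_c\le R,\qquad Q_\lambda(a-a^*,n)\le g_a^2\quad\text{for all }a.
\end{equation}
Call $R\ge PD$ \emph{sufficient} if, for every $\epsilon\in[R/T,D]$, \eqref{eq:ideal} has a solution with penalties $\lambda_c=Pg_c/R$.

\begin{proposition}\label{prop:template}
If $R$ is sufficient, then {\normalfont\ALG} satisfies $\bE[R_T]=O(L^4R)$.
\end{proposition}

The next result turns any failure of \eqref{eq:ideal} into a hard instance for the informed player.

\begin{proposition}\label{prop:lower}
Let $S\subseteq\cA$, $0<\lambda\le P^{-2}$, $\|\mu\|_*\le1$, $R\ge PD$ and $\epsilon\in[R/T,D]$. If \eqref{eq:ideal}, written for the action set $S$ and the scalar penalty $\lambda$, has no solution, then $R^*_T(S,\Sigma,P^2\lambda)\ge c_0R/\sqrt L$ for an absolute constant $c_0>0$.
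\end{proposition}

The last one identifies $V_\lambda$ with the value of a design problem. Let $\kappa=8\lceil\log_2P\rceil^3$.

\begin{proposition}\label{prop:packing}
Let $\lambda\ge0$, and let $\Sigma$ be any positive semi-definite matrix.
\begin{enumerate}[label=(\roman*),nosep]
\item Every nonempty $S\subseteq\cA$ carries a probability vector $\pi$ with $Q_\lambda(a-a',\pi)\le\kappa V_\lambda$ for all $a,a'\in S$.
\item If $\lambda>0$, there is $S\subseteq\cA$ such that $\max_{a,a'\in S}Q_\lambda(a-a',\pi)\ge V_\lambda/12$ for every probability vector $\pi$ on $S$.
\item $V_\lambda\le4\max_S\sum_{a\in S}Q_\lambda(a,\one_S)\le4(\Lambda+\lambda Pb^2)$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:lower} is proved in Appendix~\ref{app:lower}, and the other two in Appendix~\ref{app:details}.

\subsection{Explicit rate}

Let $J=\lceil\log_2T\rceil$. We claim that $R\ge PD$ is sufficient whenever
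\begin{equation}\label{eq:criterion}
4J\kappa\,V_{P\gamma/R}\le\gamma R\qquad\text{for all }\gamma\ge\max\{R/T,\Delta_{\min}\}.
\end{equation}
Fix $\epsilon\in[R/T,D]$. For $j\in[J]$ let $\gamma_j=2^j\epsilon$ and $S_j=\{c:g_c\le\gamma_j\}$. Each $S_j$ contains $a^*$, and $S_J=\cA$ because $g_c\le2D\le T\epsilon$. Let $\pi^j$ be given by Proposition~\ref{prop:packing}(i) for $S_j$ and the penalty $P\gamma_j/R$, which dominates $Pg_c/R$ on $S_j$. The allocation $n=\sum_j\pi^jR/(J\gamma_j)$ satisfies $\sum_cn_cg_c\le R$. For $a\ne a^*$, take the least $j$ with $a\in S_j$. Then $\max\{R/T,\Delta_{\min}\}\le\gamma_j\le2g_a$, so
\[
Q_\lambda(a-a^*,n)\le\frac{J\gamma_j}{R}\,\kappa V_{P\gamma_j/R}\le\frac{\gamma_j^2}4\le g_a^2.
\]
This proves the claim.

\paragraph{Conclusion of the proof of Theorem~\ref{thm:rate}.}
For $\gamma\ge R/T$ we have $V_{P\gamma/R}\le(\gamma T/R)V_{P/T}$. Hence $R=2\sqrt{J\kappa TV_{P/T}}+PD$ satisfies \eqref{eq:criterion}. Proposition~\ref{prop:template} gives the first bound, and Proposition~\ref{prop:packing}(iii) gives the second. By Proposition~\ref{prop:packing}(iii) again, $R=32J\kappa\Lambda/\Delta_{\min}+\sqrt{32J\kappa}\,Pb$ satisfies \eqref{eq:criterion}, which gives the third. \qed

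\subsection{Local minimax optimality}

Let $\lambda=\rho/P^2$ and $R=2PD/\lambda+\sqrt L\,R^*_T(\cA,\Sigma,\rho)/c_0$. The conclusion of Proposition~\ref{prop:lower} is false for this $R$ and $S=\cA$. So \eqref{eq:ideal} is solvable with penalty $\lambda$ for every $\epsilon\in[R/T,D]$. Since $Pg_c/R\le2PD/R\le\lambda$, the budget $R$ is sufficient, and \eqref{eq:optA} follows.

\paragraph{Conclusion of the proof of Theorem~\ref{thm:opt}.}
Keep $\lambda=\rho/P^2$, and now let $R=\sqrt{TV_\lambda}/7$. If $R<PD$, then \eqref{eq:optV} holds. Otherwise take $S$ from Proposition~\ref{prop:packing}(ii), $\mu=0$ and $\epsilon=R/T$. Splitting $a-a'$ as $(a\setminus a')-(a'\setminus a)$ gives $V_\lambda\le2PD^2$, so $\epsilon\le D$.

A solution $n$ of \eqref{eq:ideal} on $S$ would have total mass at most $T$, and $Q_\lambda(a-a',n)\le4\epsilon^2$ for all $a,a'\in S$. Its normalization $\pi$ would satisfy $Q_\lambda(a-a',\pi)\le4T\epsilon^2=4V_\lambda/49<V_\lambda/12$, contrary to the choice of $S$. Proposition~\ref{prop:lower} therefore gives \eqref{eq:optV}. Combined with Theorem~\ref{thm:rate} at $\rho=P^3/T$, it gives \eqref{eq:optB}. \qed

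\section{Concluding remarks}

For an explicit list of actions, the number of items costs only logarithms. A player who knows nothing about the covariance competes with one who knows it to within $P^3/T$, and no player competes at a polynomially smaller radius. Our results have three limitations. The powers of $L$ are not optimized. The dependence on $P$ is shown to be sharp in \eqref{eq:optB}, but not in the additive term of \eqref{eq:optA}. Finally, the running time and burn-in are polynomial in $P$, so exponentially large action sets are outside the scope of the method.

\appendix
\section*{Appendix}
Appendix~\ref{app:lower} proves the lower bound for the informed player, and Appendix~\ref{app:conc} the concentration results. Appendix~\ref{app:details} completes the analysis of \ALG. Appendix~\ref{app:limits} constructs the instances of Theorem~\ref{thm:limits}.

\section{Proof of the lower bound (Proposition~\ref{prop:lower})}\label{app:lower}

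For a scalar $\lambda>0$, let $N(w)^2=w^\top\Sigma w+\lambda\|w\|^2$ and define the convex functions
\[
\psi_c(\delta)=\max\{\langle w,\delta\rangle^2:\ w\text{ supported on }c,\ N(w)\le1\}.
\]

\begin{lemma}\label{lem:dual}
Let $n$ have support $S$, and let $x$ be supported on $I=\bigcup_{c\in S}c$. Then $\langle x,\delta\rangle^2\le Q_\lambda(x,n)\sum_cn_c\psi_c(\delta)$ for all $\delta$. Moreover, some $\delta$ supported on $I$ has $\langle x,\delta\rangle=Q_\lambda(x,n)^{1/2}$ and $\sum_cn_c\psi_c(\delta)\le1$.
\end{lemma}

\begin{proof}
For any splitting, $|\langle x,\delta\rangle|\le\sum_cN(w_c)\psi_c(\delta)^{1/2}$, and Cauchy--Schwarz gives the inequality. Next, $Q_\lambda(\cdot,n)^{1/2}$ is a norm on $\bR^I$. Let $\delta$ be a supporting functional at $x$. Choose $w_c$ supported on $c$ with $N(w_c)=n_c\psi_c(\delta)^{1/2}$ and $\langle w_c,\delta\rangle=n_c\psi_c(\delta)$. Applying $\delta$ to $\sum_cw_c$ gives $\sum_cn_c\psi_c(\delta)\le(\sum_cn_c\psi_c(\delta))^{1/2}$.
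\end{proof}

We now prove the proposition. All actions below belong to $S$, and all shifts $\delta$ are supported on $\bigcup_{c\in S}c$. If $n$ solves \eqref{eq:ideal} for $(s\mu,s\epsilon)$ with $s\le1$, then $s^2n$ solves it for $(\mu,\epsilon)$. We may therefore rescale and assume $\epsilon=R/T$.

\paragraph{Step 1: shifts that are hard for every allocation.}
For each $a$, the set
\[
\mathcal K_a=\{y\in\bR^S:\ \exists\delta\text{ with }\langle a-a^*,\delta\rangle\ge g_a\text{ and }y_c\ge R\psi_c(\delta)/g_c\text{ for all }c\}
\]
is convex and lies in the nonnegative orthant. Let $\mathcal K$ be the convex hull of their union. For a positive probability vector $\pi$, the allocation $n_c=R\pi_c/g_c$ has cost $R$, so it violates one of the other constraints of \eqref{eq:ideal}. By Lemma~\ref{lem:dual}, some $y\in\mathcal K$ then has $\langle\pi,y\rangle\le1$.

It follows that $\mathcal K$ meets $(-\infty,2)^S$. Otherwise, separation gives a probability vector $\pi$ with $\langle\pi,y\rangle\ge2$ on $\mathcal K$. The positive vector $\frac23\pi+\frac13\one_S/|S|$ then has inner product at least $4/3$ with every point of $\mathcal K$, a contradiction.

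As each $\mathcal K_a$ is convex, we obtain a probability vector $q$ and one shift $\delta_a$ for each $a$ in its support, with $\langle a-a^*,\delta_a\rangle\ge g_a$ and $\sum_aq_a\psi_c(\delta_a)\le2g_c/R$ for every $c$. Testing $\psi_c$ on coordinate vectors gives $\|\delta\|_*^2\le2\sum_c\psi_c(\delta)$. Hence $\sum_aq_a\|\delta_a\|_*^2\le8PD/R\le8$. Condition $q$ on the set $\{\|\delta_a\|_*\le4\}$, which has mass at least $1/2$. We get
\begin{equation}\label{eq:cert}
\|\delta_a\|_*\le4,\qquad\langle a-a^*,\delta_a\rangle\ge g_a,\qquad\sum_aq_a\psi_c(\delta_a)\le\frac{4g_c}R\quad\text{for all }c.
\end{equation}

\paragraph{Step 2: the penalty becomes a covariance.}
The map $w\mapsto(\Sigma^{1/2}w,\sqrt\lambda\,w)$ is an isometry from $N$ into the $\ell_2$-sum of $|\cdot|$ and $\|\cdot\|$. By Hahn--Banach, for each pair $(a,c)$ there are $u,z\in\bR^d$ with $|u|^2+\|z\|_*^2\le\psi_c(\delta_a)$ and
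\[
\langle w,\delta_a\rangle=\langle\Sigma^{1/2}w,u\rangle+\sqrt\lambda\langle w,z\rangle\qquad\text{for all $w$ supported on }c.
\]
Let $z_{ac}=z/\|z\|_*$, or $0$ if $z=0$, and put $E=\lambda\sum_{a,c}z_{ac}z_{ac}^\top$. Then $E\succeq0$ and $|E_{ij}|\le P^2\lambda B_iB_j$. By Cauchy--Schwarz,
\begin{equation}\label{eq:E}
\langle w,\delta_a\rangle^2\le\psi_c(\delta_a)\,w^\top(\Sigma+E)w\qquad\text{for all $w$ supported on }c.
\end{equation}

\paragraph{Step 3: testing.}
Let $\sigma^{-2}=16\log(16dT)$ and $\alpha=\sigma/6$. Consider Gaussian rewards with covariance $\sigma^2(\Sigma+E)$. Their mean is $\alpha\mu$ under $\bP_0$ and $\alpha(\mu\pm\delta_a)$ under $\bP_a^\pm$. By \eqref{eq:E}, one play of $c$ contributes at most $\psi_c(\delta_a)/72$ to $\mathrm{KL}(\bP_0,\bP_a^\pm)$.

Fix a policy, which may depend on $E$. Let $\tau$ be the first round at which $\sum_{t\le\tau}g_{A_t}\ge R$. Then $\tau\le T$, and this sum is at most $R+2D\le2R$. By \eqref{eq:cert}, some $a$ has $\bE_0\sum_{t\le\tau}\psi_{A_t}(\delta_a)\le8$. By Pinsker's inequality, both $\bP_a^\pm$ are within total variation $1/4$ of $\bP_0$ up to time $\tau$.

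The gaps of any action $c$ under the two alternatives satisfy
\[
\Delta_c^++\Delta_c^-\ge\alpha\langle a-c,\mu+\delta_a\rangle+\alpha\langle a^*-c,\mu-\delta_a\rangle\ge\alpha(g_a-\Delta_a+2\Delta_c)\ge\alpha g_c.
\]
So for one of the two signs, the event $\sum_{t\le\tau}\Delta^\pm_{A_t}\ge\alpha R/2$ has $\bP_0$-probability at least $1/2$. Its probability under the corresponding $\bP_a^\pm$ is at least $1/4$.

\paragraph{Step 4: bounded rewards.}
Replace the centered noise $\xi$ by $\xi\one\{\|\xi\|_*\le1/2\}$. By symmetry the mean is unchanged, and the covariance can only decrease. Since $5\alpha\le1/2$, the rewards now satisfy $\|Y\|_*\le1$. Each $\xi_i/B_i$ has variance at most $2\sigma^2$, so the probability that some round is altered is at most $2dTe^{-1/(16\sigma^2)}=1/8$. The expected regret is therefore at least $\alpha R/16$. \qed

\section{Concentration of the estimators}\label{app:conc}

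\subsection{Proof of Lemma~\ref{lem:var}}

By homogeneity, take $\|w\|=1$. Let $X=(Y_2-Y_1)/2$ and $f=|\langle w,X\rangle|\le1$. Then $w^\top\Sigma w=2\bE f^2$ and $\hat v_c(w)=2\hat\bE f^2$, where hats denote averages over the $k$ independent copies of $X$. Since $\bE e^{k\hat\bE f^2}\le e^{2k\bE f^2}$, Markov's inequality gives $\hat\bE f^2\le2\bE f^2+6\log(T)/k$ with probability at least $1-T^{-6}$. This proves (ii).

For (i), let $J=\lceil\log_4(8T)\rceil$ and $\beta=1/(32T)$. For $j\in[J]$ let $\tau_j=2^{-j}$ and $m_j=\lceil32\cdot4^j\log(2/\beta)\rceil$. Let $\tilde w$ average $m_j$ independent vectors, each equal to $\mathrm{sign}(w_i)e_i/B_i$ with probability $B_i|w_i|$. By Hoeffding's inequality, for each $x$ with $\|x\|_*\le1$, the event $|\langle\tilde w-w,x\rangle|>\tau_j/4$ has probability at most $\beta$.

The vector $\tilde w$ lies in a set of size at most $(2d)^{m_j}$ that does not depend on $w$. By the multiplicative Chernoff bound, an event of probability $p$ and empirical frequency $\hat p$ has $p\le2\hat p+8u/k$ with probability at least $1-e^{-u}$. Apply this to all the events $\{|\langle\tilde w,X\rangle|>3\tau_j/4\}$, with $u_j=m_j\log(2d)+\log(JT^6)=O(4^jL^2)$. With probability at least $1-T^{-6}$, all these inequalities hold. Averaging them over $\tilde w$ gives, for every $w$ and $j$,
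\[
\bP(f>\tau_j)\le2\hat\bP(f>\tau_j/2)+3\beta+8u_j/k.
\]
Pointwise, $f^2\le4^{-J}+4\sum_j\tau_j^2\one\{f>\tau_j\}$ and $\sum_j\tau_j^2\one\{f>\tau_j/2\}\le\frac{16}3f^2$. Therefore
\[
\bE f^2\le\frac{128}3\,\hat\bE f^2+\frac1{4T}+O(L^3/k).
\]
Multiplying by $2$ proves (i) for $C_0$ large. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

The error is a sum of independent centered terms $\langle w_c^a,Y-\mu\rangle/N_c$. By Lemma~\ref{lem:var}(i), \eqref{eq:program} and $N_c\ge Kn_c$, its variance is at most $43p_a^2/K$. Since $N_c\ge2K\sqrt{n_c/\lambda_c}$, each term is bounded by
\[
\frac{2\|w_c^a\|}{N_c}\le\frac1K\Big(\frac{\lambda_c\|w_c^a\|^2}{n_c}\Big)^{1/2}\le\frac{p_a}K.
\]
By Bernstein's inequality, the failure probability is at most $2e^{-\Omega(K)}\le T^{-6}$. \qed

\section{Details for \ALG}\label{app:details}

\subsection{Proof of Proposition~\ref{prop:template}}

We let the phases run past round $T$ if needed, which can only increase the regret. Step 3 requires $2D\le r\le T\epsilon$. It is thus executed in at most $\log_2T$ phases, at most $\log_2T$ times in each, and always with $\lambda_c\ge1/T$.

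In a phase with $\epsilon\ge R/T$, fix a solution $n^\circ$ of \eqref{eq:ideal} and optimal splittings of the vectors $a-\hat a$ for it. These are determined before the phase starts. Consider the event that, throughout the run, Lemma~\ref{lem:var}(i) holds, Lemma~\ref{lem:var}(ii) holds for these splittings, and Lemma~\ref{lem:mean} holds. It involves at most $3T^4$ statements. Its complement has probability at most $3T^{-2}$ and contributes at most $3D$ to the regret. We work on this event.

\paragraph{Prices are accurate.}
We claim that $g_a/2\le p_a\le2g_a$ in every phase. This holds initially. If it holds in a phase, then
\[
\hat h_a-\langle a^*-\hat a,\mu\rangle=-\Delta_a+e_a,\qquad|e_a|\le(\epsilon+\Delta_a)/8.
\]
The maximum of this quantity over $a$ lies in $[-\epsilon/8,\epsilon/8]$. The new estimates therefore satisfy $|\hat\Delta_a-\Delta_a|\le\epsilon/4+\Delta_a/8\le(\epsilon/2+\Delta_a)/2$, which gives the claim for the next phase. In particular $g_{\hat a}\le2\epsilon$, that is, $\Delta_{\hat a}\le\epsilon$.

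\paragraph{Budgets stay small.}
Let $\epsilon\ge R/T$ and $r\ge64R$. The penalties $Pp_c/r$ are then at most $Pg_c/R$. The allocation $32n^\circ$ has price at most $64R\le r$. With the fixed splittings, Lemma~\ref{lem:var}(ii) and subadditivity bound the left side of the $a$-th constraint in \eqref{eq:program} by $\frac2{32}(g_a+g_{\hat a})^2\le p_a^2$. So \eqref{eq:program} is solvable, and $r$ stays below $128R$ in such a phase. In a phase with $\epsilon<R/T$, step 3 is only executed with $r\le T\epsilon<R$.

\paragraph{Summing the regret.}
Since $\Delta_c\le\min\{2p_c,D\}$, steps 3 and 5 each cost at most $4Kr+2PD=O(Kr)$. Budgets double, so a phase costs $O(KR)$. When the algorithm commits in step 2, we have $T\epsilon<128R$ in both cases above, so the remaining rounds cost at most $128R$. The total is $O(KR\log T)=O(L^4R)$. \qed

\subsection{Proof of Proposition~\ref{prop:packing}}

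(i) Let $J=\lceil\log_2P\rceil$ and $S_0=S$. For $j<J$, let $S_{j+1}$ be a maximal subset of $S_j$ whose distinct elements satisfy $Q_\lambda(a-a',\one_{S_j})>2^jV_\lambda/P$. These inequalities persist with $\one_{S_{j+1}}$ in place of $\one_{S_j}$. By the definition of $V_\lambda$, either $|S_{j+1}|=1$ or $|S_{j+1}|<P/2^j$. Thus $S_J$ is a singleton, and $n=\sum_{j<J}(2^j/P)\one_{S_j}$ has mass at most $2J$.

By maximality, each $a\in S_j$ has some $a'\in S_{j+1}$ with $Q_\lambda(a-a',n)\le V_\lambda$. Chaining to $S_J$ gives $Q_\lambda(a-a',n)\le4J^2V_\lambda$ for all $a,a'\in S$. Normalizing $n$ proves (i).

(ii) Let $S_0$ attain $V_\lambda$, and let $s=|S_0|$. Form $h=\lfloor s/2\rfloor\ge s/3$ disjoint pairs in $S_0$, with differences $x_1,\dots,x_h$. Lemma~\ref{lem:dual} gives $\delta_j$ with $\langle x_j,\delta_j\rangle^2\ge V_\lambda/s$ and $\sum_{c\in S_0}\psi_c(\delta_j)\le1$. Let $S=\{c\in S_0:\sum_j\psi_c(\delta_j)\le2\}$. Fewer than $h/2$ actions are removed, so at least $s/6$ pairs lie in $S$. For any probability vector $\pi$ on $S$, one of these pairs has $\sum_c\pi_c\psi_c(\delta_j)\le12/s$. By Lemma~\ref{lem:dual}, $Q_\lambda(x_j,\pi)\ge V_\lambda/12$.

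(iii) For the first inequality, take the two actions of $S$ with the smallest $Q_\lambda(a,\one_S)$ and use subadditivity. For the second, assigning all of $a$ to itself gives $Q_\lambda(a,\one_S)\le a^\top\Sigma a+\lambda b^2$. Alternatively, let $m_i$ count the actions of $S$ containing $i$, and $m_{ij}\le m_j$ those containing both $i$ and $j$. The splitting $w_{c,i}=c_i/m_i$ for $i\in a$ gives
\[
Q_\lambda(a,\one_S)\le\sum_{i,j\in a}\frac{m_{ij}(\Sigma_{ij}+\lambda B_iB_j)}{m_im_j}\le\sum_{i\in a}\frac{\sigma^2_{a,i}+\lambda bB_i}{m_i}.
\]
Sum over $a\in S$, and use that the items covered by $S$ have total range at most $Pb$. \qed

\section{Proof of the limits of adaptivity (Theorem~\ref{thm:limits})}\label{app:limits}

\subsection{Tools}

\begin{lemma}\label{lem:known}
For every $S\subseteq\cA$, a player who knows that $\mathrm{Cov}(Y)\preceq\Sigma'$ can achieve regret
$O\big(\log^2T\sqrt{TV_0(\cA,\Sigma')}+PD\log T\big)$ on $S$.
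\end{lemma}

\begin{proof}
We use elimination with medians of means, as in \citet{bubeck}. In the phase of accuracy $\epsilon=D,D/2,\dots$, take $\pi$ from Proposition~\ref{prop:packing}(i) for the surviving actions. A batch plays each of them $1+\lceil4\kappa V_0\pi_c/\epsilon^2\rceil$ times. It estimates every difference without bias and with variance at most $\epsilon^2/4$. The median over $O(\log T)$ batches is $\epsilon$-accurate with probability $1-T^{-4}$, hence for all pairs and phases with probability $1-1/T$. Remove every action estimated to be more than $\epsilon$ worse than another. The best action survives, and the survivors have gap at most $2\epsilon$. A phase thus costs $O(\min\{T\epsilon,(\kappa V_0/\epsilon+P\epsilon)\log T\})$. Sum over phases.
\end{proof}

\begin{lemma}\label{lem:shift}
Suppose that, under each of two hypotheses, the observation in round $t$ is an affine function of a standard Gaussian vector $G$, determined by $t$ and $A_t$. Suppose that for each fixed action sequence $\mathbf a$, the observations under the second hypothesis are those under the first with $G$ replaced by $G+u_{\mathbf a}$. Then, for any policy, the KL divergence from the first law of the history to the second is at most $\frac12\bE|u_{(A_1,\dots,A_T)}|^2$, the expectation being under the first.
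\end{lemma}

\begin{proof}
Given the past and $A_t$, the two laws of the next observation are Gaussian with the same covariance. This covariance and the difference of the means depend only on $A_1,\dots,A_t$. By the chain rule, the divergence is the expectation of the divergence for a fixed sequence, evaluated at the realized sequence. The latter is at most $|u_{\mathbf a}|^2/2$ by data processing.
\end{proof}

\paragraph{Conventions for cases (a), (b) and (c).}
Let $\sigma=1/\log T$. Given an integer $n_0\le T$, let $k=\lceil n_0\log^2T\rceil$. A vector $Z\sim\cN(0,\sigma^2I_k)$ is drawn in each round. At most $k$ independent \emph{keys} $\phi\sim\cN(0,I_k/k)$ are drawn once, and form the columns of a matrix $\Phi$.

For $n\le k$, the singular values of a $k\times n$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{davidson}. So $\|\Phi\|_{\rm op}\le3$ with probability $1-o(1)$. Taking $t=\sqrt k/4$ and a union bound over at most $T^{n_0}$ sets of rounds, we also have, with probability $1-o(1)$,
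\begin{equation}\label{eq:interp}
\begin{gathered}
\text{for all }I\subseteq[T]\text{ with }|I|\le n_0\text{ and all }y\in\bR^I,\text{ there is }u\in\bR^k\text{ with}\\
\langle u,Z_t\rangle=y_t\ \ (t\in I)\qquad\text{and}\qquad k|u|^2\le4|y|^2/\sigma^2.
\end{gathered}
\end{equation}
In the lower bounds we condition on $Z_1,\dots,Z_T$ satisfying \eqref{eq:interp}.

The instances are described as Gaussian. Each family consists of those with $\|\Phi\|_{\rm op}\le3$ and $\|\mu\|_*\le1/2$, truncated as in Step 4 of Appendix~\ref{app:lower}. Each $Y_i/B_i$ has variance $O(\sigma^2)$ and $d\le T^2$, so truncation alters the run with probability $o(1)$. It can only decrease the covariance. For the lower bounds, it therefore suffices that the regret be large with probability bounded away from zero in the Gaussian model with random parameters.

\subsection{Cases (a) and (c)}

Let $n_0=T$ in case (a) and $n_0=\lceil\sqrt T\rceil$ in case (c). Put $\eta=\sqrt{n_0/T}$ and $\epsilon=\sigma^2/\sqrt T$. With one key $\phi$, and $\zeta\sim\cN(0,\sigma^2)$ drawn in each round, let
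\[
Y_1=\pm\epsilon+\zeta,\qquad Y_2=\zeta,\qquad Y_3=\zeta+\eta\langle\phi,Z\rangle,\qquad Y_4=-\tfrac12-Y_3-\textstyle\sum_iZ_i/k.
\]
These items have range $1$. There are also $k$ items $Z_i/k$, of range $1/k$. Let $H$ consist of all items except $1$ and $2$. Its total reward is $-1/2$. The actions are $\{1\}\cup H$ and $\{2\}\cup H$, together with $\{1\}$ and $\{2\}$ in case (c).

\paragraph{Informed player.}
The linear forms $Y_j-Y_3+\eta\langle\phi,Z\rangle$, for $j=1,2$, have difference $Y_1-Y_2$ and zero variance under $\Sigma$. Their norm is at most $2+3\eta\sqrt k$, so their variance under $\Sigma+E$ is $\tilde O(\rho n_0^2/T)$. In case (a) this gives $V_0(\cA,\Sigma+E)=\tilde O(\rho T)$, and Lemma~\ref{lem:known} applies.

In case (c), play each of the two actions containing $H$ for $N$ rounds. This estimates both $\mu_1-\mu_2$ and the mean reward of $H$ with variance $\tilde O(\rho/N)$. Committing to the estimated best action gives regret $\tilde O(N+T\sqrt{\rho/N})$. Take $N=1+\lceil T^{2/3}\rho^{1/3}\rceil$.

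\paragraph{Any policy.}
Let $F_\pm$ be the event that the policy asks for $H$ more than $n_0$ times, or chooses in at least $T/2$ rounds the item of $\{1,2\}$ that is worse under the sign $\pm$. One of these two events always occurs. Their probabilities are unchanged if the requests for $H$ after the first $n_0$ are not served, so we may assume that $H$ is observed at most $n_0$ times.

Changing the sign from $-$ to $+$ is reproduced by two shifts. First add $2\epsilon$ to $\zeta$ in the rounds where item $1$ is chosen. Then shift $\phi$, using \eqref{eq:interp}, so that the observed values of $Y_3$ are unchanged. By Lemma~\ref{lem:shift}, the divergence is at most
\[
\frac12\Big(\frac{4T\epsilon^2}{\sigma^2}+\frac{16n_0\epsilon^2}{\eta^2\sigma^2}\Big)=10\sigma^2=o(1).
\]
So for one sign, $F_\pm$ has probability at least $1/2-o(1)$ under that sign. In case (a), more than $n_0$ requests are impossible. In case (c), each play of $H$ costs at least $1/2$. In both cases, $R_T\ge T\epsilon/2$ on $F_\pm$. \qed

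\subsection{Case (b)}

Let $\ell=P^{\nu/4}$, $q=\ell/P$, $M=P^3$, $n_0=\lceil qT\log^2T\rceil$ and $\rho=P^{3-\nu}/T$. We index the actions by $[P]$.

\paragraph{Overlap structure.}
For each $j\in[M]$, choose disjoint sets $G_j^+,G_j^-\subseteq[P]$, with union $G_j$, such that:
\begin{enumerate}[label=(G\arabic*),nosep,leftmargin=1.2cm]
\item each $c\in[P]$ lies in at most $4qM$ of the sets $G_j$;
\item for every $S$ of size $s\ge20\log(P)/q$, all but $M/P$ indices $j$ are \emph{good}, meaning that $|G_j^\pm\cap S|\ge qs/2$ for both signs.
\end{enumerate}
Such sets exist for large $P$. Put each $c$ in $G_j^+$ or in $G_j^-$ with probability $q$ each, independently over $(c,j)$. Chernoff's bound gives (G1). For fixed $S$, an index is bad with probability at most $2e^{-qs/8}\le2P^{-5/2}$. So more than $P^2$ indices are bad with probability at most $e^{-P^2}$, and a union bound over $S$ gives (G2).

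\paragraph{Rewards.}
Take one key $\phi_{aj}$ for each $(a,j)\in[P]\times[M]$. Note that $PM\le k$. In each round draw independent $\xi_{aj}\sim\cN(\theta_{aj},\sigma^2)$. The items are the coordinates of $Z$, with range $1$, and
\[
X_a=\frac1{\sqrt M}\sum_j\xi_{aj}\quad(\text{range }1),\qquad U_{aj}^\pm=\xi_{aj}\pm\sqrt\ell\,\langle\phi_{aj},Z\rangle\quad(\text{range }\sqrt\ell).
\]
Every action contains $Z$. Item $X_a$ belongs to action $a$ only. Item $U_{aj}^\pm$ belongs to $a$ and to the actions of $G_j^\pm$. Finally, we multiply the $U$ and $Z$ items and their ranges by a factor small enough that their total range is at most $1/T$. Linear forms are written below in the unscaled variables, which does not change their norms.

\paragraph{Informed player.}
We show that $\sum_{a\in S}Q_0(a,\one_S)=\tilde O(1/q)$ under $\Sigma+E$, for every $S$. Proposition~\ref{prop:packing}(iii) and Lemma~\ref{lem:known} then give $\bar R^*_T=\tilde O(\sqrt{T/q})=\tilde O(P^{-\nu/8}\sqrt{PT})$.

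If $s=|S|<20\log(P)/q$, assign each action to itself. Otherwise, it suffices to split $X_a$, since the rest of action $a$ has norm at most $1/T$. For good $j$ and $c\in G_j^\pm\cap S$, let
\[
\alpha_{jc}=\frac1{2\sqrt M\,|G_j^\pm\cap S|},\qquad W_{ajc}=U_{aj}^\pm\mp\sqrt\ell\,\langle\phi_{aj},Z\rangle,
\]
and let $\alpha_{jc}=0$ in all other cases. The following is an identity between linear forms in the items, because the coefficients of $Z$ cancel:
\[
X_a=\Big[X_a-\frac1{2\sqrt M}\sum_{j\text{ good}}(U^+_{aj}+U^-_{aj})\Big]+\sum_{c\in S}\Big[\sum_j\alpha_{jc}W_{ajc}\Big].
\]
Assign the first bracket to $a$ and the $c$-th bracket to $c$. Up to a constant factor, the total variance over $a\in S$ is bounded by three contributions.
\begin{itemize}[leftmargin=0.7cm]
\item \emph{From $\Sigma$.} The first bracket equals $M^{-1/2}\sum_{j\text{ bad}}\xi_{aj}$, of variance at most $1/P$. Since $W_{ajc}=\xi_{aj}$, the other brackets have total variance at most $\sum_{j,c}\alpha_{jc}^2\le1/(qs)$. The sum over $a$ is at most $1+1/q$.
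\item \emph{From $E$, on the $X$ and $U$ items.} For each $a$, these parts of the brackets have total norm at most $1+2\sqrt{\ell M}$. They contribute $O(P\rho\ell M)=O(1)$, as $T=P^7$.
\item \emph{From $E$, on $Z$.} The matrix $(\alpha_{jc})$ has row sums at most $M^{-1/2}$. By (G1), its column sums are at most $4\sqrt M/s$. With any signs, its squared operator norm is thus at most $4/s$. Let $y_{ac}\in\bR^k$ be the coefficient of $Z$ in the $c$-th bracket. Since $\|\Phi\|_{\rm op}\le3$, the matrix with columns $(y_{ac})_{a,c}$ has squared operator norm at most $36\ell/s$. The $Z$-block of $E$ has trace at most $\rho k$. Hence
\[
\sum_{a,c}y_{ac}^\top Ey_{ac}\le\frac{36\rho k\ell}s=\tilde O(\rho Tq^2\ell)=\tilde O(1/q).
\]
\end{itemize}

\paragraph{Any policy.}
Let $\epsilon=\sigma^2\sqrt{P/T}$ and $\tau=\epsilon/(8\sqrt{\log T})$. Under $\bP_0$, the $\theta_{aj}$ are independent $\cN(0,\tau^2)$ variables. Under $\bP_a$, we add $h=\epsilon/\sqrt M$ to each $\theta_{aj}$, $j\in[M]$. Let $N_a$ count the plays of $a$, and let $N_{aj}$ count the plays of actions in $G_j\cup\{a\}$.

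For a fixed action sequence, the change in component $j$ can be reproduced in two ways.
\begin{itemize}[nosep,leftmargin=0.7cm]
\item If $N_{aj}>n_0$, shift $\theta_{aj}$ itself. The standardized shift has squared norm $h^2/\tau^2\le h^2N_{aj}/(n_0\tau^2)$.
\item If $N_{aj}\le n_0$, add $h$ to the noise of $\xi_{aj}$ in the rounds where $a$ is played. By \eqref{eq:interp}, also shift $\phi_{aj}$ so that $\sqrt\ell\langle\phi_{aj},Z_t\rangle$ is unchanged in those rounds, and changes by $\pm h$ when $A_t\in G_j^\pm\setminus\{a\}$. The squared norm is at most $h^2(N_a+4N_{aj}/\ell)/\sigma^2$.
\end{itemize}
The average of $N_a$ over $a$ is $T/P$. By (G1), the average of $N_{aj}$ over $(a,j)$ is at most $5qT$. Lemma~\ref{lem:shift} gives
\[
\frac1P\sum_a\mathrm{KL}(\bP_0,\bP_a)\le\frac{\epsilon^2}2\Big(\frac{21T}{P\sigma^2}+\frac{5qT}{n_0\tau^2}\Big)\le11\sigma^2+\frac{160}{\log T}=o(1).
\]
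At most one action is played more than $T/2$ times. By Pinsker's inequality, some $a$ therefore has $\bP_a(N_a>T/2)=o(1)$. Under $\bP_a$, with probability $1-o(1)$, we have $\|\mu\|_*\le1/2$ and the mean of each $X_c$ is within $\epsilon/4$ of $\epsilon\one\{c=a\}$. Every action other than $a$ then has gap at least $\epsilon/2-1/T$. So $R_T\ge T\epsilon/4-1=\tilde\Omega(\sqrt{PT})$ with probability $1-o(1)$. \qed

\subsection{Case (d)}

All ranges equal $1$. There are $k=4^T$ shared items $Z_1,\dots,Z_k$, and action $j\in\{1,2\}$ consists of these and item $j$. Let $\epsilon=1/(4\sqrt T)$, and fix an index $i^*\in[k]$. In each round, draw $\omega$ uniformly in $[-1,1]$ and set
\[
Y_1=\mathrm{sign}(\omega\pm\epsilon),\qquad Y_2=Z_{i^*}=\mathrm{sign}(\omega).
\]
The other $Z_i$ are independent uniform signs.

\paragraph{Informed player.}
The forms $Y_j-Z_{i^*}$ have variance at most $2\epsilon+4\rho$ under $\Sigma+E$. Lemma~\ref{lem:known} gives the stated bound.

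\paragraph{Any policy.}
Draw $i^*$ uniformly. Given $\omega_1,\dots,\omega_T$, the $T\times k$ array of shared items is uniform except for one planted column. Its $\chi^2$-divergence from the uniform array is at most $2^T/k=o(1)$. Up to total variation $o(1)$, the policy therefore faces a two-armed bandit with $\pm1$ rewards of means $(\pm\epsilon,0)$. The divergence between the two signs is at most $T\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3T\epsilon^2<1/2$. By Pinsker's inequality, under one sign the worse action is played at least $T/2$ times with probability at least $1/4-o(1)$. Hence $\bE[R_T]=\Omega(\sqrt T)$ for some $i^*$ and some sign. \qed

\end{document}
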